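# ON THE GLOBAL CONVERGENCE OF NEWTON'S METHOD OVER CONVEX SETS FOR COMPLEX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ben-Israel's Newton method for $p(z)\in K$ is studied when $p$ is a nonconstant polynomial in one complex variable and the closed convex set $K$ contains its critical values. With steps shortened by a fixed factor $0<h\le 1/2$, the method converges to a solution from every starting point. Each step multiplies the distance from $p(z)$ to $K$ by at most $(1+2h)^{-1/2}$, whatever the degree. Unless $K$ is a point or the plane, this rate is exact, and every $h>1/2$ fails for some such polynomial on an open set of starting points. If $K$ is a disc, full steps suffice when its radius is at least $e/2$ times that of a concentric disc containing the critical values. The constant $e/2$ is best possible.

**Introduction.** Ben-Israel [3] proposed to solve $f(x)\in K$ by Newton steps aimed at the point of $K$ nearest to $f(x)$. His theorems are local, and they yield a stationary point of $d^2(f(x),K)$. Suppose that every stationary point is a solution. Does the method then converge from every starting point, at least when its steps are shortened by a factor independent of the problem?

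For real polynomials the answer is no (see 1.2). For complex polynomials and $K=\{0\}$ the question is trivial, since the hypothesis leaves only $a(z-c)^n$. It acquires content when the origin is replaced by a convex set. The hypothesis then says that $K$ contains the critical values, and the answer is as follows.

(i) Every factor $0<h\le1/2$ works, with a rate of decrease of the residual that does not depend on the polynomial, the set or the starting point (Theorem 1).

(ii) For a disc, a factor $1/2\le h\le1$ works if the critical values lie in a concentric disc smaller by the ratio $e^{2h-1}/2h$. For the original method this ratio is $e/2$ (Theorem 2).

(iii) The ratio in (ii) cannot be lowered. For any given $K$ other than a point or the plane, neither the bound $1/2$ nor the rate in (i) can be improved (Theorem 4).

The positive results come from the supporting line of $K$, which bounds a half-plane on which $p$ has univalent inverses. The negative results come from a converse: finitely many conformal maps of disjoint closed Jordan regions onto a half-plane can be approximated in their interiors by one polynomial with all critical values on the boundary line (Theorem 3).

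Section 0 lists the classical results used. Section 1 describes the problem, the method and earlier work. Convergence is proved in Section 2 and sharpness in Section 3. Section 4 treats special cases, among them the classical Newton method.

## §0. Preliminaries and Notations

**0.1** We identify $R^2$ with $\mathbb C$ and write

- $\mathbb D$ for the open unit disc, and $H$ for the half-plane $\operatorname{Re}w>0$;
- $K$ for a nonempty closed convex set, $P_K(w)$ for its point nearest to $w$, and $P_{K^\perp}(w)=w-P_K(w)$;
- $p(z)=az^n+\cdots$ for a polynomial of degree $n\ge1$;
- $V(p)=\{p(c):p'(c)=0\}$ for its set of *critical values*;
- $\delta(z)=d(p(z),K)$ for the *residual*.

Jordan domains are bounded. Convergence of functions is locally uniform.

**0.2** Three facts on univalent functions are needed; see [7].

(i) (Koebe) If $F(\zeta)=\zeta+\cdots$ is univalent in $\mathbb D$, its image contains the disc $|w|<1/4$. Hence, if $g$ maps $H$ conformally onto $\Delta$,

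$$u\,|g'(u)|\le 2\,d(g(u),\partial\Delta),\qquad u>0. \tag{1}$$

(ii) (Grunsky [8]) For the same $F$, with the branch of the logarithm vanishing at $0$,

$$\Big|\log\frac{F(\zeta)}{\zeta}+\log(1-|\zeta|^2)\Big|\le\log\frac{1+|\zeta|}{1-|\zeta|}. \tag{2}$$

(iii) (Löwner) If $\psi(\zeta)=c\zeta+O(1)$ is univalent in $|\zeta|>1$, then

$$|c|\,(1-|\zeta|^{-2})\le|\psi'(\zeta)|\le|c|\,(1-|\zeta|^{-2})^{-1}. \tag{3}$$

**0.3** Besides Runge's theorem we use two facts on lemniscates; see [15].

(i) (Pólya) For $w\in\mathbb C$ and $t>0$,

$$\operatorname{area}\{z:|p(z)-w|\le t\}\le\pi\,(t/|a|)^{2/n}. \tag{4}$$

(ii) (Hilbert) Let $D$ be a finite union of Jordan domains with disjoint closures, and let $E\subset D$ be compact. Then some polynomial $Q$ satisfies $E\subset\{|Q|<1\}$ and $\{|Q|\le1\}\subset D$.

## §1. Problems and Methods

**1.1** *Problems.* We seek $z$ with

$$p(z)\in K. \tag{5}$$

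The associated least squares problem of [3] asks for

$$\nabla\delta^2(z)=2\,\overline{p'(z)}\,P_{K^\perp}(p(z))=0. \tag{6}$$

Every solution of (6) solves (5) if and only if

$$V(p)\subset K. \tag{7}$$

**1.2** *Methods.* The generalized inverse of multiplication by $c\ne0$ is multiplication by $c^+=1/c$, and $0^+=0$. For $h>0$ we consider

$$z_{\nu+1}=N_h(z_\nu),\qquad N_h(z)=z-h\,p'(z)^+P_{K^\perp}(p(z)). \tag{8}$$

The case $h=1$ is method (8) of [3]. A similarity applied to both $K$ and the values of $p$ leaves $N_h$ unchanged. Critical points are fixed by $N_h$, so (7) is *necessary* for convergence to a solution from every starting point.

In the real case the corresponding condition is not sufficient for any fixed $0<h<2$. Take $K=\{0\}$ and

$$f(x)=\int_0^x\big((1-t^2)^2+\varepsilon\big)\,dt,\qquad \varepsilon=\frac{8h}{15(2-h)}.$$

Then $f'>0$ everywhere, but $x\mapsto x-hf(x)/f'(x)$ interchanges $1$ and $-1$.

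**1.3** *Relations with known results.* Global theorems for damped Newton methods, such as those of Polyak and Tremba [14], use variable steps and give bounds involving Lipschitz and regularity constants. The regularized method (17) of [3] was recently analysed by Goertzen, Alim, Min and Azizan [6] under Lipschitz and Polyak–Łojasiewicz conditions, with a rate depending on their constants. For complex polynomials, Kalantari's method [9] converges from every point to a root or a critical point, with constants depending on the degree.

The closest work is that of Smale [17] and Shub and Smale [16], continued in [10]. They apply the theory of univalent functions to a branch of $p^{-1}$ on a disc free of critical values, and we borrow this idea. For small $h$, and with a worse rate, Theorem 1 could be derived from estimates of that kind. Koebe's theorem also underlies the familiar estimate of the distance to a connected Julia set [13, Appendix A]. The contribution here is the exact range of $h$, the exact rate, and the exact condition for full steps on discs.

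Open sets of divergence are well known in root finding, e.g. [12], but there $K=\{0\}$ and (7) fails. The difficulty in Section 3 is to obtain divergence while (7) holds. Bishop and Lazebnik [4] proved a Runge theorem in which the critical values lie near the filled image of the set of approximation. We need them instead to avoid that image and to lie on a line. Our proof uses the parametrization by critical values in [1], composition in the manner of Belyi [2], a high degree polynomial adapted to a curve as in [11], and the gluing construction familiar from [5].

## §2. Convergence Theorems

**2.1** *Arbitrary convex sets.* We first locate the end of one step.

**LEMMA 1.** *Let $g$ be univalent in $H$ and $0<h<1/2$. Then there is $\omega\in H$ with*

$$g(\omega)=g(1)-hg'(1),\qquad|\omega|\le(1+2h)^{-1/2}. \tag{9}$$

*Proof.* The function

$$F(\zeta)=\frac{1}{2g'(1)}\Big[g(1)-g\Big(\frac{1-\zeta}{1+\zeta}\Big)\Big]=\zeta+\cdots$$

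is univalent in $\mathbb D$. By Koebe's theorem $F(\zeta)=h/2$ for some $\zeta=re^{i\theta}$ with $0<r<1$ and $|\theta|\le\pi$. Then $\omega=(1-\zeta)/(1+\zeta)$ satisfies the equation in (9).

Put $L=\log\frac{1+r}{1-r}$, so that $\sinh L=2r/(1-r^2)$ and $\tanh L=2r/(1+r^2)$. From (2),

$$\theta^2\le L^2-\log^2\frac{\sinh L}{h}=\alpha\beta, \tag{10}$$

where the numbers

$$\alpha=L+\log\frac{\sinh L}h=\log\frac{e^{2L}-1}{2h},\qquad \beta=L-\log\frac{\sinh L}h=\log(2h+e^{-\alpha})$$

are nonnegative. Since $2h<1$ we have $\beta\le e^{-\alpha}$, so $\theta^2\le\alpha e^{-\alpha}\le1-e^{-\alpha}$. Therefore

$$\cos\theta\ge\frac{1+e^{-\alpha}}2\ge\frac{h+e^{-\alpha}}{h+1}.$$

Also $\tanh L=h/(h+e^{-\alpha})$, so $\tanh L\cos\theta\ge h/(1+h)$. Finally,

$$|\omega|^2=\frac{1-\tanh L\cos\theta}{1+\tanh L\cos\theta}\le\frac1{1+2h}.\qquad\text{Q.E.D.}$$

**THEOREM 1.** *Assumptions: $V(p)\subset K$ and $0<h\le1/2$.*

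*Conclusions: With $k=(1+2h)^{-1/2}$,*

$$\delta(N_h(z))\le k\,\delta(z)\qquad\text{for all }z\in\mathbb C. \tag{11}$$

*The sequence (8) converges to a solution of (5) from every starting point.*

*Proof.* Solutions are fixed by $N_h$. So let $w=p(z)\notin K$, and put $b=P_K(w)$. The open half-plane $b+(w-b)H$ misses $K$ and hence contains no critical value. There is therefore a univalent $g$ on $H$ with

$$p(g(\omega))=b+(w-b)\omega,\qquad g(1)=z.$$

Since $g'(1)=(w-b)/p'(z)$, we have $N_h(z)=g(1)-hg'(1)$. For $h<1/2$, Lemma 1 gives $|p(N_h(z))-b|\le k|w-b|$, which implies (11). The case $h=1/2$ follows by continuity in $h$.

The image of the disc $|\omega-1|<1$ under $g$ has area at least $\pi|g'(1)|^2$ and lies in $\{|p-w|\le\delta(z)\}$. By (4),

$$|N_h(z)-z|\le h\,(\delta(z)/|a|)^{1/n}. \tag{12}$$

This estimate uses only (7), and holds for all $h>0$. By (11) and (12) the steps are summable and the limit has residual $0$. Q.E.D.

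**2.2** *Discs.* Outside a disc containing $V(p)$, a branch of $p^{-1}$ can be continued far beyond a half-plane. This permits longer steps.

**LEMMA 2.** *Let $V(p)\subset\overline{\mathbb D}$, $u=\log|p(z)|>0$ and $0<\sigma\le\min(1,u/2)$. Then $z'=z-\sigma p(z)/p'(z)$ satisfies*

$$|p(z')|\le e^{-3\sigma/10}\,|p(z)|. \tag{13}$$

*Proof.* For $n=1$ the factor is $1-\sigma$, so let $n\ge2$. Rotating the values, assume $p(z)=e^u$, and put $x=u/(2n)$.

The set $\Omega=\{|p|>1\}$ is connected by the maximum principle, and $p$ is an unbranched $n$-fold covering of $\{|w|>1\}$ by $\Omega$. Hence there is a conformal map $\psi(\zeta)=c\zeta+O(1)$ of $\{|\zeta|>1\}$ onto $\Omega$ with $p(\psi(\zeta))=\zeta^n$ and $\psi(e^{2x})=z$. Define

$$X(y)=\frac{\max(0,\log|p(y)|)}{2n},\qquad W(y)=\sinh^2X(y),\qquad y\in\mathbb C.$$

The function $W$ is continuous and vanishes off $\Omega$, and $4W(\psi(\zeta))=|\zeta|+|\zeta|^{-1}-2$. By the lower bound in (3), $W$ is Lipschitz on $\mathbb C$ with constant $1/(4|c|)$.

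The function $\sinh$ maps the half-strip $\{\operatorname{Re}\xi>0,\ |\operatorname{Im}\xi|<\pi/2\}$ conformally onto $H$, and $e^{2\xi}$ is injective there. So

$$g(\omega)=\psi(e^{2\xi}),\qquad\sinh\xi=\omega\sinh x,$$

defines a univalent function on $H$. It satisfies $g(1)=z$ and $g'(1)=2\tau\,p(z)/p'(z)$, where $\tau=n\tanh x$. Since $\sinh\operatorname{Re}\xi\le|\sinh\xi|$, Lemma 1 and continuity give

$$W\Big(z-s\frac{p(z)}{p'(z)}\Big)\le\frac{\sinh^2x}{1+s/\tau},\qquad0\le s\le\tau. \tag{14}$$

Let $x'=X(z')$. It suffices to prove $2n(x-x')\ge0.3\,\sigma$. By convexity of $\sinh$ on $[0,\infty)$,

$$2n(x-x')\ge2\tau\Big(1-\frac{\sinh x'}{\sinh x}\Big). \tag{15}$$

Suppose first that $\sigma\le\tau$. By (14) and the concavity of $1-(1+t)^{-1/2}$, the right side of (15) is at least $2(1-2^{-1/2})\sigma>0.3\,\sigma$.

Suppose now that $\sigma>\tau$. Then $\tanh x<1/2$, so $e^{2x}<3$ and $x\le1.1\tanh x$. Since $\sigma\le u/2=nx$, we get

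$$\sigma\le1.1\,\tau,\qquad\sigma-\tau\le n(x-\tanh x)\le nx^3/3.$$

The upper bound in (3) gives

$$\Big|\frac{p(z)}{p'(z)}\Big|=\frac{e^{2x}|\psi'(e^{2x})|}{n}\le\frac{|c|\,e^{4x}}{2n\sinh2x}\le\frac{9|c|}{4nx}.$$

Use (14) at $s=\tau$, and the Lipschitz bound on the rest of the step:

$$\sinh^2x'\le\frac12\sinh^2x+\frac1{4|c|}\cdot\frac{nx^3}3\cdot\frac{9|c|}{4nx}\le\frac{11}{16}\sinh^2x.$$

As $\sqrt{11}/4<0.83$, the right side of (15) is at least $0.34\,\tau>0.3\,\sigma$. Q.E.D.

**THEOREM 2.** *Assumptions: $1/2\le h\le1$, $K=\{|w-w_0|\le R\}$, and $V(p)\subset\{|w-w_0|\le r\}$, where $r>0$ and*

$$\frac Rr\ \ge\ \lambda_h=\frac{e^{2h-1}}{2h}. \tag{16}$$

*Conclusions: (11) holds with $k=e^{-3h/10}$, and (8) converges to a solution of (5) from every starting point. In particular, if $R\ge er/2$, every full step multiplies the residual by at most $3/4$.*

*Proof.* Normalize $w_0=0$ and $r=1$, and note that $R\ge\lambda_h\ge1$. Let $|p(z)|=e^u>R$ and $s=1-Re^{-u}$. Then $\delta(z)=se^u$ and $N_h(z)=z-hs\,p(z)/p'(z)$. By (16),

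$$hs\le h-\tfrac12e^{2h-1-u}\le h-\tfrac12(2h-u)=u/2.$$

So Lemma 2 applies with $\sigma=hs$. Since $k^s\le1-s+sk$,

$$|p(N_h(z))|-R\le e^u(k^s-1+s)\le k\,se^u.$$

This proves (11), and convergence follows from (12). Q.E.D.

**2.3** *Error bounds.* Under the assumptions of either theorem, (11) and (12) give, for the limit $z^*$,

$$\delta(z_\nu)\le k^\nu\delta(z_0),\qquad|z_\nu-z^*|\le\frac{h\,k^{\nu/n}}{1-k^{1/n}}\Big(\frac{\delta(z_0)}{|a|}\Big)^{1/n}. \tag{17}$$

For $h=1/2$, every two steps at least halve the residual. The degree must enter the second bound, as $p=z^n$, $K=\{0\}$ shows.

## §3. Sharpness of the Constants

**3.1** *Polynomials with collinear critical values.* The following lemma moves critical values into a prescribed set.

**LEMMA 3.** *Let $\Sigma\subset\mathbb C$, and let $q,B_1,B_2,\dots$ be nonconstant polynomials. Suppose that $V(B_l)\subset\Sigma$ for large $l$, and that $d(v,B_l^{-1}(\Sigma))\to0$ for every $v\in V(q)$. Then there are polynomials $q_l\to q$ with $V(B_l\circ q_l)\subset\Sigma$ for large $l$.*

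*Proof.* We have $V(B_l\circ q_l)\subset V(B_l)\cup B_l(V(q_l))$. It is therefore enough to show that every small change of the critical values of $q$ is produced by a small change of $q$; compare [1].

Let $n=\deg q\ge2$, the case $n=1$ being trivial. Up to an affine change of its values, $q$ has the form

$$F_c(z)=\int_0^z\prod_{j=1}^{n-1}(t-c_j)\,dt.$$

Consider the homogeneous polynomial map $c\mapsto(F_c(c_1),\dots,F_c(c_{n-1}))$ of $\mathbb C^{n-1}$ into itself. A polynomial vanishing at all its critical points has only one distinct root, and $F_c(0)=0$. So this map vanishes only at $c=0$. It is therefore proper, has finite fibres, and is open. Q.E.D.

**THEOREM 3.** *Assumptions: $D$ is a finite union of Jordan domains with disjoint closures, and $\phi:D\to H$ maps each of them conformally onto $H$.*

*Conclusion: $\phi$ is the limit on $D$ of polynomials all of whose critical values lie on the imaginary axis.*

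*Proof.* Fix a compact $E\subset D$ with nonempty interior. It suffices to approximate $\phi$ uniformly on $E$. Put

$$B(z)=(1-z)^{-2}-10^4,\qquad U=\{z\in\mathbb D:\operatorname{Re}B(z)>0\}.$$

Then $U=\{1-\rho e^{i\theta}:|\theta|<\pi/4,\ 0<\rho<10^{-2}\sqrt{\cos2\theta}\}$ is a lobe of Bernoulli's lemniscate. It is bounded and convex, and $B$ maps it conformally onto $H$. Let $\chi=(B|_U)^{-1}\circ\phi$.

*Step 1: $\chi$ can be approximated on $E$ by polynomials with no critical value in $\overline U$.*

Follow $\chi$ by a dilation about a point of $U$, with ratio slightly greater than $1$. The resulting map $\tilde\chi$ is close to $\chi$, and $\tilde\chi^{-1}(\overline U)$ is a compact subset of $D$. By 0.3(ii) choose $Q$ with

$$E\cup\tilde\chi^{-1}(\overline U)\subset\{|Q|<1\},\qquad\{|Q|\le1\}\subset D.$$

Multiplying $Q$ by a constant near $1$, we may assume $Q'\ne0$ where $|Q|=1$. By Runge's theorem choose a polynomial $q_0$ so close to $\tilde\chi$ that $q_0'\neq0$ where $|Q|\le1$, and $q_0\notin\overline U$ where $|Q|=1$.

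The polynomials $q_0+Q^l$ tend to $q_0$ on $E$. Suppose that infinitely many of them have a critical point $c_l$ with value in $\overline U$. Pass to a subsequence with $c_l\to c\in\mathbb C\cup\{\infty\}$. We have

$$q_0'(c_l)+l\,Q(c_l)^{l-1}Q'(c_l)=0. \tag{18}$$

If $c=\infty$ or $|Q(c)|>1$, the values $q_0(c_l)+Q(c_l)^l$ tend to $\infty$. If $|Q(c)|<1$, then (18) gives $q_0'(c)=0$. If $|Q(c)|=1$, then (18) gives $Q(c_l)^l\to0$, so the values tend to $q_0(c)\notin\overline U$. Each case is a contradiction.

*Step 2: $\phi$ can be approximated on $E$ by polynomials with no critical value in $H$.*

Let $s_l=1+z+\dots+z^{l-1}$ and $B_l=s_l^2-10^4$. Then $B_l\to B$ on $\mathbb D$. We show that $V(B_l)\cap H=\emptyset$ for large $l$.

The zeros of $s_l$ give the critical value $-10^4$. Let $s_l'(z)=0$. Differentiating $(1-z)s_l=1-z^l$ gives

$$s_l(z)=lz^{l-1},\qquad\xi:=1/s_l(z)=1-(1-1/l)z.$$

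By the Gauss–Lucas theorem $|z|\le1$, so $\operatorname{Re}\xi>0$. Since $s_l'$ has positive coefficients and degree $l-2$, we have $|\arg z|>\pi/l$. Hence $\rho:=l|\xi|\ge l\sin(\pi/l)>3.1$ for large $l$. From $|z|^{l-1}=1/\rho$ and $1-1/l\ge e^{-1/(l-1)}$ we get

$$|1-\xi|^2\ge1-\frac{2(1+\log\rho)}{l-1}.$$

Thus, for large $l$,

$$0<\frac{\operatorname{Re}\xi}{|\xi|}\le\frac{|\xi|}2+\frac l{l-1}\cdot\frac{1+\log\rho}\rho\le\frac{|\xi|}2+0.7.$$

If $|s_l(z)|\ge100$, the right side is less than $2^{-1/2}$, so $\operatorname{Re}s_l(z)^2<0$. Otherwise $|s_l(z)|^2<10^4$. In both cases $\operatorname{Re}B_l(z)<0$.

Put $\Sigma=\mathbb C\setminus H$ and let $v\notin\overline U$. If $|v|<1$, then $\operatorname{Re}B(v)<0$ because $B$ is an open map, so $B_l(v)\in\Sigma$ for large $l$. If $|v|\ge1$, every neighbourhood of $v$ contains an arc of a circle $|z|=\text{const}>1$. On this arc $B_l=z^{2l}(1-z)^{-2}(1+o(1))$, which takes values in $\Sigma$ for large $l$. So $d(v,B_l^{-1}(\Sigma))\to0$ in both cases.

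Apply Lemma 3 to a polynomial $q$ from Step 1, close enough to $\chi$ that $q(E)\subset U$. Then $B_l\circ q_l\to B\circ q$ on $E$, and $B\circ q$ is as close to $\phi$ as we wish.

*Step 3: the critical values can be moved to the imaginary axis.*

The entire function $\Lambda(z)=z-1+e^{-z}$ has critical values $2\pi i\mathbb Z$. We first show that it is a limit of polynomials with critical values in this set.

For $R>0$ let $G_R$ be the component of $\{|\Lambda|<R\}$ containing $0$. It is bounded: for integers $j\ge1$ we have $|\Lambda|\ge2\pi j$ on the lines $\operatorname{Im}z=\pm2\pi j$, and $\Lambda\to\infty$ at both ends of the strip between them. It is simply connected by the maximum principle. Thus $\Lambda$ maps the topological disc $G_R$ properly onto $\{|w|<R\}$, with some degree $n$. Over a thin annulus $R'<|w|<R$ this map is conformally equivalent to $\zeta\mapsto\zeta^n$.

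Glue the disc $\{|\zeta|^n>R'\}\cup\{\infty\}$ to $G_R$ by this equivalence. The result is a sphere carrying a meromorphic function with a single pole and no new finite critical values. By uniformization, $\Lambda=\Pi_R\circ\theta_R$ on $G_R$, where $\Pi_R$ is a polynomial with $V(\Pi_R)\subset2\pi i\mathbb Z$, and $\theta_R$ is univalent with $\theta_R(0)=0$, $\theta_R'(0)=1$. The domains $G_R$ exhaust the plane. By normality, and because a univalent entire function is affine, $\theta_R$ tends to the identity. Hence $\Pi_R\to\Lambda$.

We can therefore choose new polynomials $B_l$ with $V(B_l)\subset i\mathbb R$ and

$$|B_l(z)-\Lambda(lz)/l|<1/l\qquad\text{for }|z|\le l.$$

They tend to the identity on $H$. On any vertical segment in the open left half-plane the term $e^{-lz}/l$ dominates, so $\operatorname{Re}B_l$ changes sign there for large $l$. Hence $d(v,B_l^{-1}(i\mathbb R))\to0$ whenever $\operatorname{Re}v\le0$. Lemma 3, applied with $\Sigma=i\mathbb R$ to a polynomial from Step 2, completes the proof. Q.E.D.

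**3.2** *A cycle for conformal maps.* Theorem 3 lets us design the iteration with conformal maps in place of a polynomial.

**LEMMA 4.** *Let $u_0\ge0$, and let $\sigma$ be continuously differentiable on $[u_0,\infty)$, with $\sigma(u_0)=0$ and $0<\sigma(u)\le Mu$ for $u>u_0$. Suppose $\sigma(u_1)>u_1/2$ for some $u_1>u_0$. Then there are $D,\phi$ as in Theorem 3 such that the map*

$$T(z)=z-\frac{\sigma(\operatorname{Re}\phi(z))}{\phi'(z)},\qquad z\in D,\quad\operatorname{Re}\phi(z)>u_0, \tag{19}$$

*has a periodic orbit along which the product of the real Jacobian matrices is zero.*

*Proof.* We construct a domain across which an orbit runs and from which it then jumps out. Copies of it are arranged in a closed chain.

*One domain.* Choose $1<\gamma<2$ with $\gamma\sigma(u_1)>u_1$, and put $\beta=\pi(1-\gamma/2)$. Let $\Delta_\varepsilon$ be the open quadrilateral with vertices

$$-1,\quad\varepsilon e^{-i\beta},\quad0,\quad\varepsilon e^{i\beta}.$$

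It has the shape of a dart, contains the interval $(-1,0)$, and has interior angle $\gamma\pi$ at $0$.

Let $g$ map $H$ conformally onto $\Delta_\varepsilon$, commuting with conjugation, with $g(0)=0$ and $g(\infty)=-1$. Then $g<0$ and $g'<0$ on $(0,\infty)$. By the reflection principle at the corner, $ug'(u)/g(u)\to\gamma$ as $u\to0$. Replacing $g(\omega)$ by $g(c\omega)$ with small $c>0$, we may assume $\sigma(u_1)g'(u_1)/g(u_1)>1$.

Take $\phi=g^{-1}$ in (19), and put $G(u)=T(g(u))=g(u)-\sigma(u)g'(u)$. Then $G(u_1)>0$, and (1) gives

$$0<G(u)-g(u)\le2M\,d(g(u),\partial\Delta_\varepsilon)\le2M\varepsilon,\qquad u>u_0. \tag{20}$$

Thus $G(u)\to-1$ as $u\to\infty$. Also $G(u)\to g(u_0)\le0$ as $u\to u_0$; this follows from (20) if $u_0=0$, and from $\sigma(u_0)=0$ otherwise. So $G$ attains a maximum $s_\varepsilon\in(0,2M\varepsilon]$ at some $t_0>u_0$, and $G'(t_0)=0$.

Given $t_l$, we have $G(t_l)>g(t_l)>-1$. Hence there is $t_{l+1}>t_l$ with $G(t_{l+1})=g(t_l)$. A finite limit of the $t_l$ would contradict (20). The points $x_l=g(t_l)$ therefore satisfy

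$$x_l\to-1,\qquad T(x_{l+1})=x_l,\qquad T(x_0)=s_\varepsilon.$$

Since $T$ commutes with conjugation, its Jacobian at a real point is diagonal. At $x_0$ the first diagonal entry is $G'(t_0)/g'(t_0)=0$. Consequently

$$T^{l+1}(x_l)=s_\varepsilon,\qquad(T^{l+1})'(x_l)=\begin{pmatrix}0&0\\0&*\end{pmatrix}. \tag{21}$$

*The chain.* The *dart of width $\varepsilon$ from $b$ to $b'$* will mean the image of $\Delta_\varepsilon$ under the complex affine map taking $-1$ to $b$ and $s_\varepsilon$ to $b'$. We transport $\phi$ by this map, which conjugates the corresponding maps (19). The closed dart has three properties.

(a) It tends to the segment $[b,b']$ as $\varepsilon\to0$.

(b) It lies in a closed sector with vertex $b$ and direction $b'-b$, whose half-angle is less than $\beta$ and tends to $0$ with $\varepsilon$.

(c) It misses the closed sector with vertex $b'$, direction $b'-b$ and half-angle $\beta$.

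Let $D_0=\Delta_1$, the dart of width $1$ from $b_0=-1$ to $b_1=s_1$. Choose a simple polygonal arc with vertices $b_1,b_2,\dots,b_m=b_0$ such that

- it meets $\overline D_0$ only at $b_0$;
- its first edge is vertical;
- its last edge lies on the real axis to the left of $-1$;
- it turns by less than $\beta$ at each interior vertex.

Such an arc is obtained by inscribing a fine polygon in a smooth arc with straight ends. For $1\le j<m$ let $D_j$ be the dart of width $\varepsilon$ from $b_j$ to $b_{j+1}$.

For small $\varepsilon$ the closures of $D_0,\dots,D_{m-1}$ are disjoint. For the pairs $D_j,D_{j+1}$ with $j\ge1$, and for $D_{m-1},D_0$, this follows from (b) and (c). For all other pairs it follows from (a).

Fix such an $\varepsilon$. Now change each of the $m$ affine maps so that $b_j$ is the image of the corresponding point $x_l$ instead of $-1$, keeping the preimage of $b_{j+1}$. For large $l$ the change is small, and the closures remain disjoint. By (21), $T^{l+1}(b_j)=b_{j+1}$ for each $j$, so $b_0$ is periodic.

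Again by (21), the Jacobian of the passage from $b_0$ to $b_1$ has its range in the vertical direction. The Jacobian of the passage from $b_1$ to $b_2$ annihilates the direction $b_2-b_1$, which is vertical. Their product is zero. Q.E.D.

**3.3** *Divergence.* We say that (8) *fails on an open set* if there is a nonempty open set of starting points for which $|z_{\nu+1}-z_\nu|$ and $\delta(z_\nu)$ stay bounded away from zero.

**THEOREM 4.** *Assumption for (i) and (ii): $K$ is neither a point nor the whole plane.*

*Conclusions:*

(i) *For every $h>1/2$ there is a polynomial with $V(p)\subset K$ for which (8) fails on an open set.*

(ii) *For $0<h\le1/2$ and every $\nu$, the supremum of $\delta(z_\nu)/\delta(z_0)$, over all $p$ with $V(p)\subset K$ and all $z_0$ with $\delta(z_0)>0$, equals $(1+2h)^{-\nu/2}$.*

(iii) *Let $1/2<h\le1$ and $K=\{|w|\le R\}$ with $1\le R<\lambda_h$. Then there is a polynomial with $V(p)\subset\overline{\mathbb D}$ for which (8) fails on an open set.*

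*Proof.* We first note that the cycle of Lemma 4 is stable. Let $J$ be its period, and let $E$ be a compact neighbourhood of it in the domain of $T$. Since $(T^J)'(b_0)=0$, a small closed disc $S$ about $b_0$ satisfies

$$T^j(S)\subset\operatorname{int}E\quad(0\le j\le J),\qquad T^J(S)\subset\operatorname{int}S.$$

These inclusions persist for every map uniformly close to $T$ on $E$, as does a positive lower bound for $|T(z)-z|$ on $E$. If $N_h$ is such a map, its orbits from $S$ remain in $E$. The compact set $E$ then contains no fixed point of $N_h$, hence no solution, and (8) fails on an open set.

(i) If $K$ has interior points, choose a boundary point with a unique supporting line. Otherwise choose a point of its relative interior. After a rigid motion this point is $0$, and the increasing union of the sets $lK$, $l=1,2,\dots$, has closure $\mathbb C\setminus H$ or $i\mathbb R$. Hence $d(v,lK)\to0$ for $v\in i\mathbb R$, and

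$$w-P_{lK}(w)\to\operatorname{Re}w\qquad\text{on }H. \tag{22}$$

The convergence is locally uniform because proximity maps are nonexpansive.

Apply Lemma 4 with $\sigma(u)=hu$ and $u_0=0$. By Theorem 3 take $q$ close to $\phi$ near $E$, with $V(q)\subset i\mathbb R$. Lemma 3, with $B_l(w)=w/l$ and $\Sigma=K$, gives $q_l\to q$ such that $p_l=q_l/l$ satisfies (7) for large $l$. For these polynomials, uniformly on $E$,

$$N_h(z)=z-h\,\frac{q_l(z)-P_{lK}(q_l(z))}{q_l'(z)}\to z-h\,\frac{\operatorname{Re}q(z)}{q'(z)},\qquad l\,\delta(z)\to\operatorname{Re}q(z). \tag{23}$$

So $N_h$ can be made arbitrarily close to $T$ on $E$.

(ii) The upper bound is Theorem 1. The function $\phi(z)=z^{-1/2}$ maps $\mathbb C\setminus(-\infty,0]$ conformally onto $H$. On the positive axis, $z-h\operatorname{Re}\phi/\phi'=(1+2h)z$. Along the orbit of $1$ the values of $\phi$ are therefore $(1+2h)^{-\nu/2}$.

For $0<t<1$ the map $M_t(\omega)=(\omega+t)/(1+t\omega)$ takes $H$ onto a disc with compact closure in $H$. So $M_t^{-1}\circ\phi$ maps the Jordan domain $\phi^{-1}(M_t(H))$ conformally onto $H$, and it tends to $\phi$ as $t\to0$. Apply Theorem 3 to it. Then (23), on a compact neighbourhood of the first $\nu+1$ points of the orbit, gives the lower bound.

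(iii) Take $u_0=\log R$ and $\sigma(u)=h(1-Re^{-u})\le hu$. At $u_1=2h-1$ the condition $R<\lambda_h$ gives $\sigma(u_1)>h-\frac12=u_1/2$, so Lemma 4 applies. Take $q$ close to $\phi$ near $E$, with $V(q)\subset i\mathbb R$. Since $|1+v/l|^l\to1$ for imaginary $v$, there are constants $c_l\to1$ such that

$$p_l=c_l\,(1+q/l)^l \tag{24}$$

has $V(p_l)\subset\overline{\mathbb D}$. As $p_l\to e^q$, the maps $N_h$ tend on $E$ to $z-\sigma(\operatorname{Re}q)/q'$, which is as close to $T$ as we wish. Q.E.D.

The construction gives no bound on the degree, and we do not know the least degree at which the full step fails under (7). It is at least three. For $n=1$ one step solves (5). For $n=2$, with critical value $v\in K$, $w=p(z)\notin K$ and $b=P_K(w)$, one finds $p(N_1(z))-b=(w-b)^2/(4(w-v))$, so that $\delta(N_1(z))\le\delta(z)/4$.

## §4. Applications

**4.1** *Harmonic inequalities.* The inequality $\operatorname{Re}p(z)\le0$ is (5) with $K=\mathbb C\setminus H$. If it holds at every critical point of $p$, then

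$$z_{\nu+1}=z_\nu-\frac{\max(\operatorname{Re}p(z_\nu),0)}{2}\;p'(z_\nu)^+$$

converges to a solution from every starting point. The violation is multiplied by at most $2^{-1/2}$ at each step. By Theorem 4 the denominator $2$ cannot be decreased.

**4.2** *Iterated polynomials.* Let $p$ be any iterate of $z^2+c$, with $c$ in the Mandelbrot set. The critical values of $p$ lie on the orbit of $0$, and so have modulus at most $2$. Hence half steps solve $|p(z)|\le2$, and full steps solve $|p(z)|\le e$, from every starting point. The factors $2^{-1/2}$ and $3/4$ hold for all iterates, although the initial residual may grow with the degree.

**4.3** *The classical Newton method.* The same arguments determine when a Newton step for $p(z)=0$ must reduce a large residual.

**COROLLARY.** *If $V(p)\subset\overline{\mathbb D}$ and $|p(z)|\ge e^2$, then*

$$\big|p\big(z-p(z)/p'(z)\big)\big|\le\tfrac34\,|p(z)|.$$

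*If $e^2$ is replaced by any constant in $(1,e^2)$, the ratio of the two residuals is unbounded over such $p$ and $z$.*

*Proof.* The first statement is Lemma 2 with $\sigma=1$.

For the second, let $0<u_1<2$. The first part of the proof of Lemma 4, with $u_0=0$ and $\sigma(u)=u/u_1$, gives a dart and a point $z$ in it such that $\phi(z)=u_1$ and $z'=z-1/\phi'(z)$ lies outside the closed dart. Add a small disc about $z'$, mapped conformally onto $H$ with $\phi(z')=A$, where $A>0$ is arbitrary.

By Theorem 3 and (24), $e^\phi$ is a limit of polynomials with critical values in $\overline{\mathbb D}$. For these polynomials the residual at $z$ tends to $e^{u_1}$, and the residual after one Newton step tends to $e^A$. Q.E.D.

## References

1. A. F. Beardon, T. K. Carne and T. W. Ng, The Critical Values of a Polynomial, *Constr. Approx.* **18** (2002), 343–354.

2. G. V. Belyi, On Galois Extensions of a Maximal Cyclotomic Field, *Izv. Akad. Nauk SSSR Ser. Mat.* **43** (1979), 267–276.

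3. A. Ben-Israel, On Iterative Methods for Solving Nonlinear Least Squares Problems over Convex Sets, *Israel J. Math.* **5** (1967), 211–224.

4. C. J. Bishop and K. Lazebnik, A Geometric Approach to Polynomial and Rational Approximation, *Int. Math. Res. Not.* (2024).

5. P. Ebenfelt, D. Khavinson and H. S. Shapiro, Two-Dimensional Shapes and Lemniscates, *Contemp. Math.* **553** (2011), 45–59.

6. A. Goertzen, K. Alim, Y. Min and N. Azizan, *HardNet++: Nonlinear Constraint Enforcement in Neural Networks*, arXiv:2604.19669.

7. G. M. Goluzin, *Geometric Theory of Functions of a Complex Variable*, Amer. Math. Soc., Providence, 1969.

8. H. Grunsky, Neue Abschätzungen zur konformen Abbildung ein- und mehrfach zusammenhängender Bereiche, *Schr. Math. Sem. Inst. Angew. Math. Univ. Berlin* **1** (1932), 95–140.

9. B. Kalantari, *The Robust Newton Method for Polynomials and its Polynomiography*, arXiv:2003.00372.

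10. M.-H. Kim, M. Martens and S. Sutherland, Geometry of Polynomials and Root-Finding via Path-Lifting, *Nonlinearity* **31** (2018), 414–457.

11. K. A. Lindsey, Shapes of Polynomial Julia Sets, *Ergodic Theory Dynam. Systems* **35** (2015), 1913–1924.

12. C. McMullen, Families of Rational Maps and Iterative Root-Finding Algorithms, *Ann. of Math.* **125** (1987), 467–493.

13. J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton Univ. Press, Princeton, 2006.

14. B. Polyak and A. Tremba, *New Versions of Newton Method: Step-Size Choice, Convergence Domain and Under-Determined Equations*, arXiv:1703.07810.

15. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge Univ. Press, Cambridge, 1995.

16. M. Shub and S. Smale, Computational Complexity: On the Geometry of Polynomials and a Theory of Cost, I, *Ann. Sci. École Norm. Sup.* (4) **18** (1985), 107–142.

17. S. Smale, The Fundamental Theorem of Algebra and Complexity Theory, *Bull. Amer. Math. Soc.* (N.S.) **4** (1981), 1–36.
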